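\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{A short convergence proof for inexact descent methods on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the abstract convergence theorem of Bento, da Cruz Neto and Oliveira for inexact descent methods. As in the original statement, steps are measured by a quasi distance, the sequence need not be bounded, and the Kurdyka-\L ojasiewicz inequality is assumed at only one accumulation point. The usual proof combines a recursion between consecutive step lengths with an induction that traps the iterates near that point. We use neither. After a multiple of $1/\varphi'$ is added to the desingularizing function $\varphi$, each step can be estimated on its own, and the theorem follows from the convergence of two monotone real sequences.
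\end{abstract}

\section{Introduction}

We are concerned with descent methods for the problem
\begin{equation}\label{problem}
\min f(x),\qquad x\in M,
\end{equation}
in which $f:M\to\mathbb{R}\cup\{+\infty\}$ is proper and lower semicontinuous on a complete Riemannian manifold $M$. The proximal point method and many of its inexact variants generate sequences $\{x^k\}$ such that
\begin{equation}\label{descent}
f(x^{k+1})+a\,d_k^2\leq f(x^k),\qquad \dist(0,\partial f(x^{k+1}))\leq b\,d_k,
\end{equation}
where $a,b>0$ and $d_k$ is the length of the step from $x^k$ to $x^{k+1}$. For $M=\mathbb{R}^n$, under a continuity condition, Attouch et al.~\cite[Theorem 2.9]{ABS} proved that such a sequence has finite length if $f$ satisfies the Kurdyka-\L ojasiewicz inequality at an accumulation point $\tilde x$. Bento et al.~\cite[Theorem 5.1]{BCO} extended this result to Riemannian manifolds, with steps measured by a quasi distance. Their theorem is the subject of this paper.

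Let $U$ and $\varphi$ be the neighborhood and the concave function in that inequality (see Section~\ref{sec:kl}), and put $r_k=f(x^k)-f(\tilde x)$. One would like to bound $d_k$ by the decrease of $\varphi(r_k)$. To do so by concavity requires a subgradient at the beginning of the step, but \eqref{descent} supplies one at its end. The usual remedy, which goes back to Attouch and Bolte~\cite{AB} and Attouch et al.~\cite{ABRS}, is to couple two consecutive steps:
\begin{equation}\label{twostep}
2d_k\leq d_{k-1}+\frac ba\,[\varphi(r_k)-\varphi(r_{k+1})]\qquad\text{if } x^k\in U.
\end{equation}
This recursion is summed along an unbroken run of iterates in $U$. One therefore selects a starting index that leaves room for all later steps, and proves by induction that the run never ends. In \cite{BCO} the argument takes three lemmas. Inductions of this type remain the standard tool; see, for example, \cite{FGP,BMMN,CFS}.

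Bolte et al.~\cite{BST} avoided the induction by making the inequality uniform over the set of accumulation points. The most concise version of their argument known to us is due to Lewis and Tian~\cite[Theorems 5.4 and 6.5]{LT}, who read \eqref{twostep} as the decrease of $\frac ba\varphi(r_k)+d_{k-1}$. This route needs a relatively compact sequence and the inequality at all of its accumulation points, so it does not give the theorem of \cite{BCO}. We are led to ask:

\medskip
{\bf Problem 1.} {\it Can the induction be avoided when the Kurdyka-\L ojasiewicz inequality is available at only one accumulation point?}
\medskip

For particular methods, estimates involving a single step are known. Absil et al.~\cite{AMA} obtained one for explicit methods, where the gradient is controlled at $x^k$. For exact proximal steps, see Bolte et al.~\cite{BDLM} and Dello Schiavo et al.~\cite[Theorem 1.6]{DMP}. Merlet and Pierre~\cite{MP} treated the backward Euler scheme, with $\varphi$ a power function, by separating the steps that halve $r_k$ from the others. This suggests a second question:

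\medskip
{\bf Problem 2.} {\it Under \eqref{descent}, and for any concave $\varphi$, is the length of a single step bounded by the decrease of a function of the objective value?}
\medskip

We answer both questions affirmatively by means of the function
\begin{equation}\label{psi}
\psi(t)=\frac ba\,\varphi(t)+\frac{1}{b\,\varphi'(t)}.
\end{equation}
Every step that ends in $U$ satisfies $d_k\leq\psi(r_k)-\psi(r_{k+1})$. Moreover $\psi$ is nondecreasing, so $\{\psi(r_k)\}$ is monotone \emph{wherever the iterates are}. Hence there is no need to keep them in $U$: the distance to $\tilde x$, truncated at a fixed level, becomes monotone once $\psi(r_k)$ is added to it.

The two elementary inequalities we use, concavity and $u^2+v^2\geq2uv$, are those behind \eqref{twostep}. Indeed, $\psi(r_k)$ is the quantity of \cite{LT} with $d_{k-1}$ replaced by the lower bound that it has when $x^k\in U$. The last part of our proof is the familiar quasi-Fej\'er argument, see Burachik et al.~\cite{BGIS}. The reciprocal $1/\varphi'$ has been used for another purpose, the control of error terms, by Li et al.~\cite{LMQ}. To our knowledge, the estimate by \eqref{psi} and the resulting proof are new.

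Sections~\ref{sec:pre} and~\ref{sec:kl} contain the definitions. The theorem is stated and proved in Section~\ref{sec:main}. In Sections~\ref{sec:prox} and~\ref{sec:grad} we recover the two applications given in \cite{BCO}.

\section{Preliminaries on Riemannian geometry and nonsmooth analysis}\label{sec:pre}

In this section we fix the notation, which follows \cite{BCO}. Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold with distance $d$ and tangent bundle $TM$. By the Hopf-Rinow theorem, $(M,d)$ is a complete metric space whose closed bounded subsets are compact; only the applications use this fact. The function $f:M\to\mathbb{R}\cup\{+\infty\}$ is proper and lower semicontinuous, and $\dom f=\{x\in M:f(x)<+\infty\}$.

\begin{definition}\label{def:sub}
Let $x\in\dom f$. The \emph{Fr\'echet subdifferential} $\hat\partial f(x)$ consists of the vectors $\grad g(x)$, where $g\in C^1(M)$ and $x$ is a local minimizer of $f-g$. The \emph{limiting subdifferential} $\partial f(x)$ consists of the $v\in T_xM$ for which there are $y^n\in M$ and $v^n\in\hat\partial f(y^n)$ with $(y^n,v^n)\to(x,v)$ in $TM$ and $f(y^n)\to f(x)$. Both sets are empty outside $\dom f$. The point $x$ is \emph{critical} if $0\in\partial f(x)$.
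\end{definition}

We recall a standard closedness property.

\begin{proposition}\label{closed}
If $z^k\to z\in\dom f$, $f(z^k)\to f(z)$, $w^k\in\partial f(z^k)$ and $\|w^k\|\to0$, then $z$ is critical.
\end{proposition}
\begin{proof}
Choose $y^k$ and $v^k\in\hat\partial f(y^k)$ with $d(y^k,z^k)+|f(y^k)-f(z^k)|<1/k$ and $\|v^k\|<\|w^k\|+1/k$. Then $(y^k,v^k)\to(z,0)$ and $f(y^k)\to f(z)$.
\end{proof}

\section{The Kurdyka-\L ojasiewicz inequality}\label{sec:kl}

In this section we recall the main assumption on $f$. We write $\dist(0,\partial f(x))=\inf\{\|v\|:v\in\partial f(x)\}$, with $\inf\emptyset=+\infty$.

\begin{definition}\label{def:kl}
Let $\partial f(\tilde x)\neq\emptyset$. We say that $f$ has the \emph{Kurdyka-\L ojasiewicz property} at $\tilde x$, with data $(U,\eta,\varphi)$, if $U$ is a neighborhood of $\tilde x$, $\eta\in(0,+\infty]$, and:
\begin{itemize}
\item[(i)] $\varphi:[0,\eta)\to\mathbb{R}_+$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$;
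\item[(ii)] every $x\in U$ with $0<f(x)-f(\tilde x)<\eta$ satisfies
\begin{equation}\label{kl}
\varphi'(f(x)-f(\tilde x))\,\dist(0,\partial f(x))\geq1.
\end{equation}
\end{itemize}
A \emph{KL function} is one that has this property wherever $\partial f$ is nonempty.
\end{definition}

\section{The abstract convergence result for inexact descent methods}\label{sec:main}

In this section we prove \cite[Theorem 5.1]{BCO}.

\begin{definition}
A \emph{quasi distance} is a map $D:M\times M\to\mathbb{R}_+$ such that, for all $x,y,z\in M$:
\begin{itemize}
\item[(i)] $D(x,y)=D(y,x)=0$ if and only if $x=y$;
\item[(ii)] $D(x,z)\leq D(x,y)+D(y,z)$.
\end{itemize}
Its balls are the sets $B_D(x,\rho)=\{y\in M:D(y,x)<\rho\}$.
\end{definition}

Fix $a,b>0$ and a quasi distance $D$ such that $D(\cdot,y)$ is continuous for every $y$. For a sequence $\{x^k\}\subset M$ put $d_k=D(x^{k+1},x^k)$. The assumptions are:
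\begin{itemize}
\item[{\bf H1.}] $f(x^{k+1})+a\,d_k^2\leq f(x^k)$ for all $k$;
\item[{\bf H2.}] for all $k$, some $w^{k+1}\in\partial f(x^{k+1})$ satisfies $\|w^{k+1}\|\leq b\,d_k$;
\item[{\bf H3.}] the restriction of $f$ to $\dom f$ is continuous;
\item[{\bf H4.}] if $\sum_k d_k<+\infty$, then $\{x^k\}$ converges in $M$.
\end{itemize}

\begin{theorem}[Bento, da Cruz Neto and Oliveira]\label{main}
Let $\{x^k\}$ satisfy {\bf H1}--{\bf H4}, with $x^0\in\dom f$. Suppose that $f$ has the Kurdyka-\L ojasiewicz property, with data $(U,\eta,\varphi)$, at an accumulation point $\tilde x$ of $\{x^k\}$, and that $B_D(\tilde x,\rho)\subset U$ for some $\rho>0$. Then
\begin{equation}\label{length}
\sum_{k=0}^{+\infty}D(x^{k+1},x^k)<+\infty,
\end{equation}
$x^k\to\tilde x$, $f(x^k)\to f(\tilde x)$, and $\tilde x$ is a critical point of $f$.
\end{theorem}

Put $r_k=f(x^k)-f(\tilde x)$. By {\bf H1}, the values $f(x^k)$ are finite and nonincreasing, and $\tilde x\in\dom f$ by lower semicontinuity. By {\bf H3}, a subsequence of $\{r_k\}$ tends to $0$. Hence
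\begin{equation}\label{basic}
r_k\downarrow0\qquad\text{and}\qquad a\,d_k^2\leq r_k-r_{k+1}\to0.
\end{equation}
Define $\psi$ on $(0,\eta)$ by \eqref{psi}. It is positive and nondecreasing, because $\varphi$ is nonnegative and increasing, and $\varphi'$ is positive and nonincreasing. We need one lemma, which uses neither {\bf H4} nor the ball $B_D(\tilde x,\rho)$.

\begin{lemma}\label{onestep}
If $x^{k+1}\in U$ and $0<r_{k+1}\leq r_k<\eta$, then
\begin{equation}\label{key}
d_k\leq\psi(r_k)-\psi(r_{k+1}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta_j=1/(b\varphi'(r_j))$ for $j=k,k+1$. Inequality \eqref{kl} at $x^{k+1}$ and {\bf H2} give $\theta_{k+1}\leq d_k$. Concavity and {\bf H1} give $\varphi(r_k)-\varphi(r_{k+1})\geq\varphi'(r_k)\,a\,d_k^2$. Therefore
\[
\psi(r_k)-\psi(r_{k+1})\geq\Big(\frac{d_k^2}{\theta_k}+\theta_k\Big)-\theta_{k+1}\geq 2d_k-d_k.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem~\ref{main}}

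If some $r_k$ is zero, then $d_j=0$ for all $j\geq k$ by \eqref{basic}, and \eqref{length} holds. Otherwise, by \eqref{basic}, we may discard finitely many terms and assume that $0<r_k<\eta$ and $d_k\leq\rho/2$ for all $k$. Let $h_k=\min\{D(x^k,\tilde x),\rho/2\}$. Then, for every $k$,
\begin{equation}\label{monotone}
h_{k+1}+\psi(r_{k+1})\leq h_k+\psi(r_k).
\end{equation}
Indeed, if $h_k=\rho/2$, neither summand can increase. If $h_k<\rho/2$, then
\[
h_{k+1}\leq D(x^{k+1},\tilde x)\leq d_k+h_k<\rho,
\]
so $x^{k+1}\in U$ and \eqref{key} gives \eqref{monotone}.

Thus $\{h_k+\psi(r_k)\}$ and $\{\psi(r_k)\}$ are nonincreasing and nonnegative, so their difference $\{h_k\}$ converges. Its limit is $0$, since $\tilde x$ is an accumulation point and $D(\cdot,\tilde x)$ is continuous. Hence $x^k\in U$ from some index $k_0$ on, and summing \eqref{key} gives $\sum_{k\geq k_0}d_k\leq\psi(r_{k_0})$. This proves \eqref{length}.

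In either case $\{x^k\}$ converges by {\bf H4}, necessarily to $\tilde x$. By \eqref{basic} and {\bf H2}, $f(x^k)\to f(\tilde x)$ and $\|w^k\|\to0$, so $\tilde x$ is critical by Proposition~\ref{closed}. \qed

\begin{remark}
Inequality \eqref{monotone} holds whether or not $x^k\in U$, which is why no starting index has to be chosen and no induction is needed. The quantity $\frac ba\varphi(r_k)+d_{k-1}$ behind \eqref{twostep} cannot simply take the place of $\psi(r_k)$ here, because it is known to decrease only when $x^k\in U$.
\end{remark}

\begin{remark}
No multiple of $\varphi$ can replace $\psi$ in Lemma~\ref{onestep}. In the Euclidean plane take $f(u,v)=|u|^{3/2}$, $\tilde x=0$ and $\varphi(t)=t^{2/3}$, so that \eqref{kl} holds with equality. Let $x^k=(t_k^4,t_k^3)$, where $t_0=1/2$ and $t_{k+1}=t_k^2$. Then
\[
\tfrac78t_k^3\leq d_k\leq\tfrac{\sqrt5}{2}t_k^3,\qquad r_k-r_{k+1}\geq\tfrac{63}{64}t_k^6,\qquad\|\grad f(x^{k+1})\|=\tfrac32t_k^4.
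\]
So {\bf H1} and {\bf H2} hold with $a=1/2$ and $b=1$, whereas $\varphi(r_k)=t_k^4=o(d_k)$.
\end{remark}

\begin{remark}\label{either}
The same proof works if {\bf H2} is weakened to:
\begin{itemize}
\item[{\bf H2$'$.}] for all $k$, some $w\in\partial f(x^k)\cup\partial f(x^{k+1})$ satisfies $\|w\|\leq b\,d_k$.
\end{itemize}
Indeed, the lemma was applied only to steps with both ends in $U$, and it used {\bf H2} only to obtain $\theta_{k+1}\leq d_k$. If $w\in\partial f(x^k)$, then \eqref{kl} at $x^k$ gives $\theta_{k+1}\leq\theta_k\leq d_k$. For criticality, apply Proposition~\ref{closed} to the ends selected by {\bf H2$'$}. Thus explicit and implicit steps, which are separate cases in \cite[Theorem 1]{BMMN}, may be mixed in any order.
\end{remark}

\section{Inexact proximal method for KL functions}\label{sec:prox}

In this section we recover \cite[Theorem 6.1]{BCO}. Let $D$ be a continuous quasi distance, $\sigma\in(0,1]$, $c>0$ and $0<\bar\lambda\leq\lambda_k\leq\tilde\lambda<+\infty$. Starting from $x^0\in\dom f$, the method finds $x^{k+1}$ and $w^{k+1}\in\partial f(x^{k+1})$ with
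\begin{equation}\label{prox}
f(x^{k+1})+\frac{\sigma\lambda_k}{2}\,d_k^2\leq f(x^k),\qquad\|w^{k+1}\|\leq c\lambda_kd_k.
\end{equation}
For a general quasi distance, a neighborhood of a point need not contain a $D$-ball around it. We therefore use Lemma~\ref{onestep} directly, with a covering argument as in \cite{BST}.

\begin{theorem}
Let $f$ be a KL function satisfying {\bf H3}. Every bounded sequence generated by \eqref{prox} that satisfies {\bf H4} converges to a critical point of $f$.
\end{theorem}
\begin{proof}
Assumptions {\bf H1} and {\bf H2} hold with $a=\sigma\bar\lambda/2$ and $b=c\tilde\lambda$. The set $\Omega$ of accumulation points is nonempty and compact. The argument for \eqref{basic} applies to each $\tilde x\in\Omega$. So $r_k$ does not depend on $\tilde x$, and each $\tilde x\in\Omega$ is critical by Proposition~\ref{closed}. By {\bf H4} it remains to prove \eqref{length}, and as before we may assume $r_k>0$ for all $k$.

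Choose data $(U_i,\eta_i,\varphi_i)$ at finitely many points of $\Omega$, with the $U_i$ open and covering $\Omega$, and let $\psi_i$ be the corresponding functions \eqref{psi}. For large $k$ we have $r_k<\min_i\eta_i$ and, by boundedness, $x^{k+1}\in\bigcup_iU_i$. Then
\[
d_k\leq\sum_i\,[\psi_i(r_k)-\psi_i(r_{k+1})],
\]
because every term is nonnegative and one of them is at least $d_k$ by Lemma~\ref{onestep}. Summing over $k$ gives \eqref{length}.
\end{proof}

\section{Inexact descent method for KL functions}\label{sec:grad}

In this section we recover \cite[Theorem 7.1]{BCO}, without its assumption that the gradient is Lipschitz. Let $f:M\to\mathbb{R}$ be $C^1$, and let $D$ be a quasi distance with $s_1d\leq D\leq s_2d$ for some $s_1,s_2>0$. The sequences in question satisfy, for some $a,b>0$,
\begin{equation}\label{gradient}
f(x^{k+1})+a\,d_k^2\leq f(x^k),\qquad\|\grad f(x^k)\|\leq b\,d_k.
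\end{equation}

\begin{theorem}
If $f$ is a KL function, every bounded sequence satisfying \eqref{gradient} converges to a critical point of $f$.
\end{theorem}
\begin{proof}
Assumptions {\bf H1}, {\bf H2$'$} and {\bf H3} are immediate, and there is an accumulation point $\tilde x$. The function $D(\cdot,y)$ is continuous, since $|D(x,y)-D(x',y)|\leq s_2d(x,x')$. Since $s_1d\leq D$, completeness gives {\bf H4}, and every neighborhood of $\tilde x$ contains a ball $B_D(\tilde x,\rho)$. Theorem~\ref{main} and Remark~\ref{either} now apply.
\end{proof}

\section{Conclusion}

We have derived the convergence theorem of \cite{BCO}, under its original hypotheses, from an estimate for a single step. That estimate, Lemma~\ref{onestep}, answers Problem 2, and its consequence \eqref{monotone} answers Problem 1.

\end{document}
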